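# Successive Convexification over Long Horizons: Entropy and Lyapunov Exponents Determine the Iteration Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive convexification algorithm SCvx converges superlinearly near a solution at which enough constraints are binding. This paper asks how many iterations pass before that phase begins, as a function of the horizon $N$. We give matching upper and lower bounds for minimum-fuel problems in which one launch control is followed by a coast. Up to constant factors, the count is the penalty weight $\lambda$ times the integral of the squared sensitivity of the trajectory to the control. It follows that i) crossing the separatrix of a saddle with unstable multiplier $\Lambda$ takes on the order of $\lambda|\Lambda|^N$ iterations, and ii) for hyperbolic interval maps with nonvanishing second derivative, the exponential growth rate of the count is a topological pressure, the largest value of entropy plus Lyapunov exponent. In both cases the penalty function has a single stationary point, and the constants of smoothness, constraint qualification and final quadratic convergence are independent of $N$. For interval maps we also show that the topological entropy is the best rate available to any method that takes short steps near the feasible set.

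## 1. Introduction

The SCvx algorithm of Mao, Szmuk, Xu and Açıkmeşe [1] solves non-convex optimal control problems by linearizing the dynamics, penalizing a virtual control, and regulating a trust region with a ratio test. It converges superlinearly near a nondegenerate solution with as many binding constraints as variables. Luo, Elango and Açıkmeşe [2] corrected the analysis and related it to work of Zhang [3]. A real-time user also needs to know how long the algorithm runs before this fast phase starts, and how that time depends on the horizon.

One might expect a mild dependence. SCvx is a multiple shooting method, and multiple shooting removes the exponential growth of Lipschitz constants that affects single shooting [4]. Moreover, the least-squares problem of recovering a trajectory from its residuals is well conditioned when the largest Lyapunov exponent is negative [5].

On the other hand, exact penalties can reject good steps (the Maratos effect [6]), and sequential convex programming is known to crawl along curved constraints [7]. General bounds for trust-region methods give $O(\epsilon^{-2})$ iterations for $\epsilon$-stationarity [8], but do not say when a solution is approached. The closest earlier results concern Nesterov's Chebyshev–Rosenbrock functions. One of them, studied by Gürbüzbalaban and Overton [9], is an exact penalty function for the recursion $x_{i+1}=2x_i^2-1$. For a smooth variant in $N$ variables, Jarre [10] proved that piecewise linear descent paths from a certain point need at least $0.72\cdot1.618^N$ segments. This is a lower bound for one chaotic map. To our knowledge, no two-sided estimate in terms of the horizon is known for SCvx.

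This paper makes three contributions. First, we determine the iteration count up to constant factors for a class of problems with one-dimensional feasible set (Theorem 3.7). The result concerns the unmodified algorithm and covers all $\ell_p$ trust regions. For quadratic dynamics it also covers the control-only trust region of [1].

Second, we evaluate the count in terms of the dynamics. Chaos is not needed for exponential growth: one saddle suffices (Theorem 4.3). For hyperbolic interval maps the rate is exactly

$$
\sup_\mu\Big(h(\mu)+\int\log|f'|\,d\mu\Big),
$$

where $\mu$ ranges over the invariant probability measures on the repeller and $h(\mu)$ is the entropy (Theorem 4.6). This holds although almost every control, including the initial guess and the optimum, produces an exponentially stable trajectory.

Third, we compare SCvx with other local methods. For every continuous interval map, the topological entropy is a lower bound on the rate of any method that takes short steps near the feasible set. For piecewise monotone maps this bound is attained (Theorem 4.7).

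Section 2 states the problem and the algorithm. Section 3 proves the iteration count, and Section 4 derives its growth rate. Section 5 gives examples, and Section 6 concludes.

## 2. Successive Convexification

### 2.1. Problem Formulation

Throughout, $|\cdot|$ denotes the $\ell_1$ norm and the induced operator norm. Let $f_0:\mathbb R\to\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R^n$ be $C^3$, with bounded second and third derivatives.

> **Problem 2.1 (Launch-and-Coast Problem).** Minimize $u$ subject to
> $$x_1=f_0(u),\qquad x_{i+1}=f(x_i)\quad(1\le i<N),\qquad a\le u\le b.$$

The solution is plainly $u=a$. The problem is deliberately simple, so that any difficulty is due to the algorithm. Remark 3.8 adds an actuator at every stage.

Write $z=(z_0,\dots,z_N)=(u,x_1,\dots,x_N)$, and collect the defects in

$$
c(z)=\big(x_1-f_0(u),\ x_2-f(x_1),\ \dots,\ x_N-f(x_{N-1})\big).
$$

There are constants $L_2\ge1$ and $L_3\ge0$, independent of $N$, such that

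$$
|c''(z)[d,d']|\le L_2\sum_i|d_i||d_i'|,\qquad
|(c''(z)-c''(z'))[d,d]|\le L_3|z-z'||d|^2. \tag{2.1}
$$

The feasible set is a curve $\zeta(u)=(u,x_1(u),\dots,x_N(u))$. Its *sensitivity* is

$$
S(u):=|\zeta'(u)|=1+\sum_{i=1}^N|x_i'(u)|.
$$

The penalized cost is $J(z)=u+\lambda|c(z)|$, with the bounds on $u$ kept as constraints.

At $\zeta(a)$, the $nN$ equalities and one bound are active, their gradients form a basis, and the multiplier of the bound is $1$. Thus the constraint qualification, strict complementarity and binding assumptions of [1] hold.

Furthermore, $J$ has no other stationary point. Stationarity in the states requires subgradients $y_i$ of $\lambda|\cdot|$ at $c_i(z)$ with $y_N=0$ and $y_i=f'(x_i)^Ty_{i+1}$. These all vanish, which forces $c(z)=0$ and then $u=a$.

### 2.2. The SCvx Algorithm

The trust region is measured by a seminorm satisfying

$$
|d_0|\le\|d\|\le|d|. \tag{2.2}
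$$

This includes every $\ell_p$ norm and the control-only choice $\|d\|=|d_0|$.

> **Problem 2.2 (Convex Subproblem).** Minimize $L_z(d):=u+d_0+\lambda|v|$ subject to
> $$v=c(z)+c'(z)d,\qquad a\le u+d_0\le b,\qquad\|d\|\le r.$$

Here $v$ is the virtual control. As in [1], fix $0<\rho_0<\rho_1<\rho_2<1$, $\alpha,\beta>1$ and $r_l>0$. Start from a point $z^0$ with a radius $r=r^0\ge r_l$.

> **Algorithm 2.3 (SCvx).**
> 1. Solve Problem 2.2 at $z=z^k$ to obtain $d$.
> 2. Compute $\Delta J=J(z)-J(z+d)$ and $\Delta L=J(z)-L_z(d)$. Stop if $\Delta L=0$.
> 3. If $\Delta J<\rho_0\Delta L$, replace $r$ by $r/\alpha$ and return to step 1.
> 4. Otherwise set $z^{k+1}=z^k+d$. Replace $r$ by $r/\alpha$, $r$ or $\beta r$ according as $\Delta J/\Delta L$ lies in $[\rho_0,\rho_1)$, $[\rho_1,\rho_2)$ or $[\rho_2,\infty)$. Then replace $r$ by $\max\{r,r_l\}$, increase $k$, and return to step 1.

Termination tolerances are discussed in Remark 4.4. The quantity of interest is

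$$
K:=\min\{k:u^k=a\}.
$$

We write $X\asymp Y$ if $X/Y$ lies between positive constants independent of $N$, $\lambda$ and $u$.

## 3. Iteration Count

The first two assumptions are required for all $u\in[a,b]$, with constants independent of $N$. Section 4 verifies them from properties of the dynamics.

**Assumption 3.1 (Uniform LICQ).** The Jacobian $c'(\zeta(u))$ has a right inverse of norm at most $M$, where $M\ge1$.

**Assumption 3.2 (Curvature).** For some $\kappa>0$, we have $|c''(\zeta(u))[\zeta'(u),\zeta'(u)]|\ge\kappa S(u)^2$.

**Assumption 3.3 (Trust Region).** One of the following holds:

- (Q) $f_0$ and $f$ are polynomials of degree at most two, and we take $L_3=0$;
- (R) $\|d\|\ge\|d\|_\infty$ for all $d$, and $96\,nL_2L_3\,r^0\le\kappa^2$.

Put $w(u):=S(u)^{-2}$. For a point $z=(u,x)$ with $u\in[a,b]$, write $e=|c(z)|$, and evaluate $\zeta$, $S$ and $w$ at $u$. Since $c'(z)$ is block triangular in the states, there are unique vectors $\tau$ and $\nu$ with

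$$
c'(z)\tau=0,\quad\tau_0=1,\qquad c(z)+c'(z)\nu=0,\quad\nu_0=0.
$$

Set $T=\|\tau\|$, so that $1\le T\le|\tau|$.

**Lemma 3.4 (Geometry near the Feasible Curve).** *Under Assumption 3.1, $w$ is Lipschitz with constant $4ML_2$. If $\varepsilon:=8M^2L_2S^2e\le\frac12$, then $c'(z)$ has a right inverse $R$ with $|R|\le2M$, and*

$$
|z-\zeta|\le4MSe,\qquad|\tau-\zeta'|\le4\varepsilon S,\qquad|\nu|\le4Me|\tau|,\qquad\|\nu\|\le4MeT.
$$

*Proof.* Let $R_0$ be the right inverse at $\zeta$. The solution of $c'(\zeta)y=g$ with $y_0=0$ is $Gg:=R_0g-(R_0g)_0\zeta'$, and $|G|\le2MS$. Differentiating $c(\zeta)=0$ twice gives $\zeta''=-Gc''(\zeta)[\zeta',\zeta']$. Hence $|S'|\le|\zeta''|\le2ML_2S^3$ almost everywhere, and $|w'|\le4ML_2$.

On the ball $\{y:y_0=0,\ |y|\le4MSe\}$, the map $y\mapsto y-G\big(c(\zeta+y)-c(z)\big)$ has Lipschitz constant at most $\varepsilon$. It moves the origin by at most $2MSe$, so it has a fixed point in the ball. A point is determined by its control and its defects, so this fixed point is $z-\zeta$.

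It follows that $|c'(z)-c'(\zeta)|\le4ML_2Se\le1/(2M)$, and a Neumann series gives $R$. The vector $p=Rc'(z)\zeta'$ satisfies $|p|\le\varepsilon$, and $\tau=(\zeta'-p)/(1-p_0)$. This bounds $\tau-\zeta'$. The last two estimates follow from $\nu=-Rc(z)+(Rc(z))_0\tau$. ∎

**Lemma 3.5 (Solution of the Subproblem).** *Suppose in addition that $\lambda>8M$ and $r\ge8MeT$. Then Problem 2.2 has the unique solution*

$$
d=\nu-t\tau,\qquad t=\min\{u-a,\ t(r)\},\qquad\text{where}\quad\frac r{2T}\le t(r)\le\frac{3r}{2T}.
$$

*In particular, its virtual control is zero.*

*Proof.* The function $\phi(s)=\|\nu-s\tau\|$ is convex, and $|\phi(s)-sT|\le r/2$ for $s\ge0$. Let $t(r)$ be the largest $s$ with $\phi(s)\le r$. It lies in the stated range, and $\phi\le r$ on $[0,t(r)]$. Beyond $t(r)$, convexity shows that the slope of $\phi$ is at least $(r/2)/t(r)\ge1/3$.

Let $d$ be feasible, with virtual control $v$. Then $d-Rv$ has zero virtual control, so it equals $\nu-s\tau$ for some $s$. Since $\phi(s)\le r+2M|v|$, we have $s\le t(r)+6M|v|$. Consequently

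$$
d_0=-s+(Rv)_0\ge-t(r)-8M|v|.
$$

Also $d_0\ge a-u$. Therefore

$$
d_0+\lambda|v|\ge-t+(\lambda-8M)|v|. \tag{3.1}
$$

The feasible step $\nu-t\tau$ has value $-t$. By (3.1), any step with this value has $v=0$ and $d_0=-t$, so it is the same step. ∎

The ratio test credits a step for removing the defect left by its predecessor. The next lemma shows that this credit cannot accumulate.

**Lemma 3.6 (One Succession).** *Under Assumptions 3.1–3.3 there are constants $A\ge1$, $0<\theta_1<\theta_2$ and $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$, and let $z\ne\zeta(a)$ satisfy $e\le Aw/\lambda^2$. Suppose the first trial radius is at least $r_l$, and is at most $r^0$ if $u>a$. Then Lemma 3.5 applies to every trial, and a step is accepted with*

$$
\min\{u-a,\ \theta_1w/\lambda\}\le t\le\theta_2w/\lambda,\qquad
e^+:=|c(z+d)|\le A\,w(u-t)/\lambda^2.
$$

*If $t<u-a$, the next trial radius is $r_l$.*

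*Proof.* Define

$$
\theta_0=\frac{1-\rho_0}{4L_2},\qquad\theta_1=\frac{\theta_0}{3\alpha},\qquad\theta_2=\frac4\kappa+2\sqrt{\frac A\kappa}.
$$

Since $\kappa\le L_2$, we have $\theta_1<\theta_2$. Because $\rho_0>0$, we can fix $A\ge1$ so large that

$$
(1-\rho_0)(\theta_2+A)\le(1-\rho_0/2)A. \tag{3.2}
$$

Below, $o(1)$ denotes a quantity that tends to zero as $\lambda\to\infty$, uniformly in $N$ and $z$. In particular $\varepsilon=o(1)$, so we may assume $|\tau|\le2S$.

For a step as in Lemma 3.5, $\Delta L=t+\lambda e$ and $\Delta J=\Delta L-\lambda e^+$. The step is therefore accepted if and only if

$$
\lambda e^+\le(1-\rho_0)(t+\lambda e). \tag{3.3}
$$

*Short steps are accepted.* We have $|d|\le2S(t+4Me)$, so

$$
e^+\le\tfrac12L_2|d|^2\le4L_2S^2t^2+64L_2M^2S^2e^2=4L_2S^2t^2+o(1)e.
$$

Thus (3.3) holds whenever $t\le\theta_0w/\lambda$.

Put $r_*=2\theta_1Tw/\lambda$. For large $\lambda$ we have $8MeT\le r_*\le r_l$, because $e\le Aw/\lambda^2$ and $Tw\le2$. If a radius $r\ge r_*$ is rejected, then $3r/(2T)\ge t>\theta_0w/\lambda$, and hence $r/\alpha>r_*$. By induction, all trial radii are at least $r_*$. So Lemma 3.5 applies to every trial, some step is accepted, and that step satisfies the lower bound on $t$.

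*Long steps are rejected.* Suppose $t\ge\theta_1w/\lambda$. Then $e=o(1)t$, and Lemma 3.4 gives

$$
|d+t\zeta'|=o(1)St,\qquad|d|\le2St.
$$

By (2.1), for $0\le s\le1$,

$$
\big|c''(z+sd)[d,d]-t^2c''(\zeta)[\zeta',\zeta']\big|\le\big(4L_3|d|+o(1)\big)S^2t^2. \tag{3.4}
$$

Under (Q), $L_3=0$. Under (R), Assumption 3.2 and (2.1) give $\kappa S^2\le nL_2S\|\zeta'\|_\infty$. Hence $T\ge\kappa S/(2nL_2)$ for large $\lambda$, and

$$
|d|\le3Sr^0/T\le6nL_2r^0/\kappa.
$$

In either case $4L_3|d|\le\kappa/4$, so the right side of (3.4) is at most $\kappa S^2t^2/2$ for large $\lambda$. The virtual control vanishes, so Taylor's formula reads

$$
c(z+d)=\int_0^1(1-s)\,c''(z+sd)[d,d]\,ds.
$$

Therefore $e^+\ge\kappa S^2t^2/4$. Writing $t=\theta w/\lambda$, we see that (3.3) implies $\kappa\theta^2/4\le\theta+A$, and thus $\theta\le\theta_2$.

*The hypotheses persist.* By (3.2) and (3.3), the accepted step satisfies $\lambda^2e^+\le(1-\rho_0/2)Aw(u)$. The Lipschitz bound on $w$ gives

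$$
w(u')=(1+o(1))\,w(u)\qquad(u-t\le u'\le u). \tag{3.5}
$$

This proves the bound on $e^+$. Finally, if $t<u-a$, the accepted radius satisfies $r\le2Tt\le4\theta_2/\lambda$. For large $\lambda$ we then have $\beta r\le r_l$. ∎

**Theorem 3.7 (Iteration Count).** *Suppose Assumptions 3.1–3.3 hold. There are constants $C$ and $\lambda_0$, depending only on $n,L_2,L_3,M,\kappa$ and the parameters of the algorithm, with the following property. Let $\lambda\ge\lambda_0$, $u^0\in[a,b]$ and $|c(z^0)|\le(\lambda S(u^0))^{-2}$. Then*

$$
\frac\lambda C\int_a^{u^0}S(u)^2\,du\ \le\ K\ \le\ 1+C\lambda\int_a^{u^0}S(u)^2\,du. \tag{3.6}
$$

*For $k<K$, the $k$th succession solves at most $C\log(\lambda S(u^k)^2)$ subproblems and decreases $J$ by at most $C/(\lambda S(u^k)^2)$. For $k\ge K$, no step is rejected, the iterates converge to $\zeta(a)$, and*

$$
|z^{k+1}-\zeta(a)|\le CS(a)\,|z^k-\zeta(a)|^2.
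$$

*Proof.* Lemma 3.6 applies inductively to all iterates. By (3.5), for $k<K$,

$$
\int_{u^{k+1}}^{u^k}\frac{du}{w(u)}\le\frac{2\theta_2}\lambda.
$$

If $u^{k+1}>a$, the same integral is at least $\theta_1/(2\lambda)$. Summing over $k$ proves (3.6). The number of trials is at most $1+\log_\alpha(r^0/r_*)$, and $\Delta J\le t+\lambda e\le(\theta_2+A)w/\lambda$.

For $k\ge K$ we have $t=0$. The first trial is therefore accepted, and $e^+\le(1-\rho_0)e$. Lemma 3.4 gives convergence and

$$
|z^{k+1}-\zeta(a)|\le2ML_2S|d|^2.
$$

Since $S|d|=S|\nu|=o(1)$, the right side is at most $|d|/2$. Hence $|d|\le2|z^k-\zeta(a)|$, and the quadratic estimate follows. ∎

**Remark 3.8 (Actuators at Every Stage).** Replace the coast by $x_{i+1}=f(x_i)+u_i$ and the cost by $u+m_0\sum_i|u_i|$, with $m_0>8M$. Keep the trust region on $(u,x)$. If the current $u_i$ vanish, the subproblem pays at least $\min\{\lambda,m_0\}|v|$ to cover $v$ by real and virtual controls together. By (3.1) it uses neither. Thus, from $u_i=0$, this fully actuated minimum-fuel problem produces exactly the same iterates.

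## 4. Growth Rate in the Horizon

We now verify Assumptions 3.1 and 3.2 and evaluate (3.6). Write $x_0=u$ and $\xi_i=x_i'(u)$. Let $\Phi_{j,i}=\partial x_j/\partial x_i$ denote the linearized transition along the trajectory. The next lemma uses the forward and backward summation familiar from shadowing theory [11].

**Lemma 4.1 (Growth Followed by Decay).** *Fix $B\ge1$ and $0<\gamma<1$. Suppose that for each $N$ and $u$ there is $m\in\{0,\dots,N\}$ such that:*

1. *$|\xi_i|\le B\gamma^{j-i}|\xi_j|$ for $0\le i\le j\le m$;*
2. *$|\Phi_{j,i}|\le B\gamma^{j-i}$ for $m\le i\le j\le N$;*
3. *for $1\le i<m$, each $y\in\mathbb R^n$ can be written as $\hat y+\sigma\xi_i$, with $|\sigma\xi_i|\le B|y|$ and $|\Phi_{j,i}\hat y|\le B\gamma^{j-i}|y|$ for $i\le j\le N$.*

*Then Assumption 3.1 holds, and $S(u)\asymp|\xi_m|$.*

*Proof.* Consider a defect $y$ at stage $i$. If $i\ge m$, take $\hat y=y$ and $\sigma=0$. Define $d_j=-\sigma\xi_j$ for $j<i$, and $d_j=\Phi_{j,i}\hat y$ for $j\ge i$. Then $c'(\zeta)d$ equals $y$ at stage $i$ and vanishes at all other stages, and $|d|\le2B^2|y|/(1-\gamma)$. Applying this to coordinate vectors gives the columns of a right inverse with the same bound. The estimate of $S$ follows by summing conditions 1 and 2. ∎

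### 4.1. Crossing a Separatrix

A cycle is called *attracting* if all its multipliers have modulus less than one. Its basin is open, and derivatives of iterates decay exponentially, uniformly along orbits that start in a compact subset of the basin.

**Assumption 4.2 (Saddle).** The map $f$ has a fixed point $x^\circ$ with the following properties.

- (a) The matrix $f'(x^\circ)$ has a simple real eigenvalue $\Lambda$ with $|\Lambda|>1$ and eigenvector $g$. Its other eigenvalues have modulus less than one, and $f''(x^\circ)[g,g]\ne0$.
- (b) Every point other than $x^\circ$ with a backward orbit converging to $x^\circ$ lies in the basin of an attracting cycle.
- (c) For some $u^*$, we have $x_i(u^*)\to x^\circ$, and the sequence $\xi_i(u^*)$ is unbounded.

For a diffeomorphism, (b) says that both branches of the unstable manifold end in sinks, and (c) says that $f_0$ crosses the stable manifold transversally.

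**Theorem 4.3 (Cost of a Separatrix).** *Suppose Assumption 4.2 holds, and let $[a,b]$ be a sufficiently short interval with $u^*$ in its interior. Then Assumptions 3.1 and 3.2 hold for all large $N$, and*

$$
S(u)\asymp\min\{|\Lambda|^N,\ |u-u^*|^{-1}\}. \tag{4.1}
$$

*Consequently, under Assumption 3.3, the runs in Theorem 3.7 with $u^0=b$ satisfy*

$$
K\asymp\lambda|\Lambda|^N.
$$

*Proof.* Split vectors as $y=(y^+,y^-)$ along $g$ and the stable subspace. Choose a norm on the latter in which $f'(x^\circ)$ contracts. Put $|y|_*=\max\{|y^+|,|y^-|\}$, and define the cones $\mathcal C_q=\{y:|y^-|\le q|y^+|\}$.

Fix $q\le\frac12$ and $V=\{x:|x-x^\circ|_*\le\delta\}$, with first $q$ and then $\delta$ small. We can arrange that $|f''(x)[y,y]|\asymp|y|^2$ for $x\in V$ and $y\in\mathcal C_q$. We can also arrange that every $F$ in the convex hull of $f'(V)$ preserves $\mathcal C_1$ and $\mathcal C_q$ and satisfies

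$$
|(Fy)^+|\ge|y^+|/\gamma\quad(y\in\mathcal C_1),\qquad|(Fy)^-|\le\gamma|y|_*\quad(y\in\mathbb R^n), \tag{4.2}
$$

for some $\gamma<1$.

A vector transported by such matrices shrinks geometrically while it remains outside $\mathcal C_1$, and grows geometrically once inside. By the integral mean value formula, this applies to $x_i-x^\circ$. Hence $\sum|x_i-x^\circ|=O(\delta)$ over any orbit segment in $V$. Moreover, an orbit can leave $V$ only through its $+$ component.

*Passage through $V$.* By (c), $\xi_i(u^*)$ eventually enters $\mathcal C_1$, and its direction then tends to that of $\pm g$. Choose $i_0\ge1$ such that $\xi_{i_0}(u^*)$ is interior to $\mathcal C_q$ and $|x_i(u^*)-x^\circ|_*\le\delta/2$ for $i\ge i_0$. Shorten $[a,b]$ so that $x_{i_0}(u)\in V$ and $0\ne\xi_{i_0}(u)\in\mathcal C_q$ throughout.

Let $m_\infty(u)$ be the first $i>i_0$ with $x_i(u)\notin V$. Take $N>i_0$ and $m=\min\{m_\infty,N\}$. For $i_0\le i<m_\infty$, we have $\xi_i\in\mathcal C_q$ and

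$$
\xi_{i+1}^+=\big(\Lambda+O(|x_i-x^\circ|)\big)\xi_i^+.
$$

The errors are summable, so $|\xi_i|\asymp|\Lambda|^i$ for all $i\le m_\infty$. This gives condition 1 of Lemma 4.1.

By induction on $k>i_0$, the set $\{m_\infty\ge k\}$ is an interval containing $u^*$ on which $x_k^+$ is monotone. On this interval,

$$
|x_k^+(u)-x_k^+(u^*)|\asymp|\Lambda|^k|u-u^*|.
$$

The left side is always bounded above, and it is at least $\delta/2$ if $m_\infty(u)=k$. Therefore

$$
|\xi_m|\asymp\min\{|\Lambda|^N,\ |u-u^*|^{-1}\}.
$$

*After leaving $V$.* As $u\to u^*$ with $u\ne u^*$, the exit time is finite and tends to infinity. Any limit of the exit points differs from $x^\circ$ and has a backward orbit in $V$. By summability, that backward orbit converges to $x^\circ$. By (b), after shortening $[a,b]$ again, all exit points lie in a compact subset of the basins. This gives condition 2.

*Splitting a defect.* For $i_0\le i<m$, choose $\sigma$ so that $\hat y=y-\sigma\xi_i$ satisfies $(\Phi_{m,i}\hat y)^+=0$. By (4.2), no vector $\Phi_{j,i}\hat y$ with $i\le j\le m$ lies in $\mathcal C_1\setminus\{0\}$. These vectors therefore shrink geometrically, and condition 2 applies after time $m$.

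Since $|\hat y^+|\le|\hat y^-|$ and $\sigma\xi_i\in\mathcal C_{1/2}$, we have $|\sigma\xi_i|_*\le4|y|_*$. For $i<i_0$, use the coefficient $\sigma$ associated with $\Phi_{i_0,i}y$. This proves condition 3.

Lemma 4.1 now gives Assumption 3.1 and (4.1). The single term $|f''(x_{m-1})[\xi_{m-1},\xi_{m-1}]|\asymp S^2$ gives Assumption 3.2. Finally, the square of (4.1) has integral of order $|\Lambda|^N$. ∎

**Remark 4.4 (Early Termination).** By (4.1), $S(a)$ and $S(b)$ are bounded in $N$. Thus neither the admissible initial defect nor the constant of the quadratic phase deteriorates with the horizon.

A tolerance on $\Delta J$ does not remove the difficulty. By (3.5) and Theorem 3.7, the step that passes $u^*$ has $\Delta J\le C|\Lambda|^{-2N}/\lambda$. Once this is below the tolerance, the algorithm stops at or before that step. Its optimality gap is then at least $u^*-a-C|\Lambda|^{-2N}/\lambda$.

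### 4.2. Hyperbolic Interval Maps

Now let $n=1$, $f_0=f$ and $I=[a,b]$, so that $x_i(u)=f^i(u)$.

**Assumption 4.5 (Hyperbolicity).** We have $f(I)\subset(a,b)$ and $f''\ne0$ on $I$. Let $\Omega$ be the set of points of $I$ that are not attracted to an attracting cycle. Then $a,b\notin\Omega$, and $|(f^\ell)'|>1$ on $\Omega$ for some $\ell$.

The set $\Omega$ is compact and forward invariant, and it contains all its preimages in $I$.

We recall the definition of pressure when $\Omega\neq\emptyset$. Call $E\subset\Omega$ *$(k,\delta)$-separated* if any two of its orbits differ by more than $\delta$ at some time $0\le i\le k$. Put

$$
P_k(\delta)=\sup_E\sum_{x\in E}|(f^k)'(x)|,
$$

with the supremum taken over such sets. As $\delta\downarrow0$, both the upper and the lower exponential growth rates of $P_k(\delta)$ increase to the pressure $P$ of $\log|f'|$ on $\Omega$. The variational principle states that

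$$
P=\sup_\mu\Big(h(\mu)+\int\log|f'|\,d\mu\Big), \tag{4.3}
$$

where $\mu$ ranges over the invariant probability measures on $\Omega$. See [12, Chapter 9] for both facts.

**Theorem 4.6 (Pressure Formula).** *Under Assumption 4.5, Assumptions 3.1 and 3.2 hold, and $S(a)$ and $S(b)$ are bounded in $N$. Suppose also that Assumption 3.3 holds, and consider the runs in Theorem 3.7 with $u^0=b$. If $\Omega=\emptyset$, then $K\asymp\lambda$. Otherwise, for each fixed $\lambda\ge\lambda_0$,*

$$
\lim_{N\to\infty}\frac1N\log K=P>h_{\rm top}(f|_I).
$$

*The number of subproblems solved up to iteration $K$ has the same growth rate.*

*Proof.* Choose $\delta_0>0$ so small that the closed $2\delta_0$-neighborhood of $\Omega$ lies in $(a,b)$ and $|(f^\ell)'|>1$ on it. There are $B_0\ge1$ and $\gamma<1$ such that

$$
|(f^k)'(x)|\ge B_0^{-1}\gamma^{-k} \tag{4.4}
$$

whenever $x,\dots,f^{k-1}(x)$ lie in that neighborhood. Let $V$ be the open $\delta_1$-neighborhood of $\Omega$, where $\delta_1=\delta_0/(B_0+1)$. Let $m$ be the smaller of $N$ and the first time $i\ge0$ with $f^i(u)\notin V$.

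Condition 1 of Lemma 4.1 follows from (4.4). Condition 3 holds with $\hat y=0$. Condition 2 holds, after enlarging the constants, because $I\setminus V$ is a compact subset of the basins. Thus Assumption 3.1 holds and $S(u)\asymp|(f^m)'(u)|$.

Assumption 3.2 follows from

$$
|c''(\zeta)[\zeta',\zeta']|=\sum_{i<N}|f''(x_i)||\xi_i|^2
$$

by keeping the term $i=\max\{m-1,0\}$. At $a$ and $b$ we have $m=0$. If $\Omega$ is empty, then $m=0$ everywhere, and $K\asymp\lambda$.

Suppose $\Omega\ne\emptyset$, and define

$$
V_k=\{u\in I:f^i(u)\in V\text{ for }0\le i<k\},\qquad Z_k=\int_{V_k}|(f^k)'(u)|^2\,du.
$$

Splitting $I$ according to the value of $m$ gives

$$
Z_N\le\int_IS^2\,du\le C\sum_{k=0}^NZ_k. \tag{4.5}
$$

We compute the growth of $Z_k$ by the volume argument of Bowen and Ruelle [13]. Suppose $x\in V_{k+1}$ and $\delta\le\delta_0$. The set

$$
D_k(x,\delta)=\{u:|f^i(u)-f^i(x)|<\delta\text{ for }0\le i\le k\}
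$$

is an interval on which $f^k$ is monotone. By (4.4), its $i$th image has length at most $2B_0\delta\gamma^{k-i}$. Since $\log|f'|$ is Lipschitz near $\Omega$, the ratio of any two values of $(f^k)'$ on this interval is bounded independently of $k$.

At either endpoint, one of the defining inequalities becomes an equality. By (4.4), the $k$th image therefore contains the open $\delta/B_0$-neighborhood of $f^k(x)$. Consequently,

$$
\int_{D_k(x,\delta)}|(f^k)'|^2\,du\asymp\delta\,|(f^k)'(x)|, \tag{4.6}
$$

uniformly in $k$ and $x$.

For the lower bound, let $\delta<\delta_1$ and let $E$ be $(k,2\delta)$-separated. The intervals $D_k(x,\delta)$ with $x\in E$ are disjoint subsets of $V_k$. Hence $Z_k\ge C^{-1}\delta P_k(2\delta)$. Letting first $k\to\infty$ and then $\delta\to0$ gives $\liminf k^{-1}\log Z_k\ge P$.

For the upper bound, let $u\in V_{k+1}$. The $k$th image of $D_k(u,B_0\delta_1)$ meets $\Omega$, so this interval itself contains a point of $\Omega$. If $E$ is a maximal $(k,\delta_1)$-separated set, it follows that the intervals $D_k(x,\delta_0)$ with $x\in E$ cover $V_{k+1}$. By (4.6), $Z_{k+1}\le CP_k(\delta_1)$. Hence $k^{-1}\log Z_k\to P$.

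By (4.4), every invariant measure on $\Omega$ has Lyapunov exponent at least $\log(1/\gamma)$. The remaining ergodic measures are carried by attracting cycles and have zero entropy. Thus $P\ge h_{\rm top}(f|_I)+\log(1/\gamma)>0$.

Equations (3.6) and (4.5) now give the growth rate of $K$. Since $\log S=O(N)$, the rejected trials do not change it. ∎

### 4.3. Comparison with Other Local Methods

The next theorem requires neither hyperbolicity nor any particular acceptance rule. It extends the idea of counting forced oscillations, used in [10] for the Chebyshev map, to general interval maps.

We use two known results for a continuous map $f:I\to I$ with entropy $h>0$.

- Misiurewicz [14]: there are $m_k\to\infty$ and $p_k$ with $m_k^{-1}\log p_k\to h$ such that some closed interval contains $p_k$ closed subintervals with disjoint interiors, each mapped over the whole interval by $f^{m_k}$.
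- Misiurewicz and Szlenk [15]: if $f$ is piecewise monotone, then $k^{-1}\log\operatorname{Var}(f^k)\to h$, where $\operatorname{Var}$ denotes total variation on $I$.

**Theorem 4.7 (Entropy Barrier).** *Let $f_0=f:\mathbb R\to\mathbb R$ be continuous, with $f(I)\subset I$ and $h=h_{\rm top}(f|_I)>0$. For every $\eta>0$ there are $\delta,C>0$ such that, for all $N$, every sequence $z^0,\dots,z^K$ with*

$$
u^0=b,\qquad u^K=a,\qquad\|c(z^k)\|_\infty\le\delta,\qquad\|z^{k+1}-z^k\|_\infty\le\delta \tag{4.7}
$$

*satisfies $K\ge C^{-1}e^{(h-\eta)N}$. If $f$ is piecewise monotone, then for each $\delta>0$ there are sequences of feasible points with decreasing cost that satisfy (4.7) and $K\le e^{(h+o(1))N}$.*

*Proof.* Apply Misiurewicz's theorem and discard the two outermost subintervals. We obtain integers $m$ and $p\ge2$ with $m^{-1}\log p\ge h-\eta$, and intervals $H_1,\dots,H_p$ with disjoint interiors and convex hull $H$. Each $H_j$ contains points $y_j^-$ and $y_j^+$ with

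$$
f^m(y_j^-)<\min H,\qquad f^m(y_j^+)>\max H.
$$

By continuity, we can choose $\delta$ so that the following holds. If $\|c(z)\|_\infty\le\delta$ and $|z_i-y_j^\pm|\le\delta$, then $z_{i+m}$ lies on the same side of $H$ as $f^m(y_j^\pm)$.

Say that coordinate $i$ *sweeps* a block of consecutive iterations if it is at most $\min H$ at one end of the block and at least $\max H$ at the other. Suppose it sweeps upward; the other case is symmetric. For $y\in H$, consider the first iteration in the block at which the coordinate is at least $y$. This iteration is monotone in $y$, and at that iteration the coordinate is within $\delta$ of $y$.

Taking $y=y_j^\pm$, we obtain $p$ sub-blocks, overlapping at most at endpoints, each swept by coordinate $i+m$. Coordinate $0$ sweeps the whole sequence. By induction there are $p^{\lfloor N/m\rfloor}$ such blocks, and each contains a step. This proves the lower bound.

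For the upper bound, the curve $\zeta$ has length $\sum_{i=0}^N\operatorname{Var}(f^i)=e^{(h+o(1))N}$. Divide it into arcs of length at most $\delta$. ∎

In the hyperbolic case with positive entropy, following the feasible curve therefore costs $e^{hN}$ steps, to exponential order. By Theorem 4.6, SCvx has a strictly larger rate. The difference arises from (3.3), which makes the length of an accepted step proportional to the slope $1/S$ of the cost along the curve.

## 5. Examples

**A mass in a double well.** Consider $\ddot q+k\dot q+W'(q)=0$ with $k>0$. Let $W$ be smooth and coercive, with exactly three critical points, all nondegenerate. Suppose $W'''(q^\circ)\ne0$ at the hilltop $q^\circ$. Let $f$ be the time-$\Delta$ flow map and $f_0(u)=f(q_0,u)$, so that the control is the launch speed from a well bottom $q_0$. Let $u^*>0$ be a speed for which the mass comes to rest on the hilltop.

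Here $\Lambda=e^{\chi\Delta}$, where

$$
\chi=\tfrac12\Big(-k+\sqrt{k^2-4W''(q^\circ)}\Big).
$$

Let $F$ be the linearized vector field at the saddle, and take $g=(1,\chi)^T$. The second variational equation gives

$$
f''(x^\circ)[g,g]=\Big(\int_0^\Delta e^{(\Delta-s)F}e^{2\chi s}\,ds\Big)\big(0,\,-W'''(q^\circ)\big)^T.
$$

The matrix in parentheses has positive eigenvalues, so Assumption 4.2(a) holds. Dissipation of energy gives (b). For (c), the stable manifold is a trajectory with horizontal velocity $u^*\ne0$ at launch, while the launch line is vertical.

Under (R), the proofs keep all trial states in a bounded set, so the global derivative bounds can be arranged by a cutoff. Theorem 4.3 then shows that reducing the launch speed from slightly above $u^*$ to slightly below it takes

$$
K\asymp\lambda e^{\chi t_f}
$$

iterations, where $t_f=N\Delta$ is the final time.

**The logistic map.** Let $f(x)=px(1-x)$ with $1<p<4$, and let $I=[a,1-a]$ with $a>0$ small. Condition (Q) holds, so every trust region satisfying (2.2) is allowed.

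If the critical point is attracted to an attracting cycle, then the complement of the basin is expanding and nowhere dense [16]. Assumption 4.5 then holds for a suitable $a$. These parameters form an open dense set [17, 18]. Theorem 4.6 gives the following.

| Parameter | Entropy | Iteration count |
|---|---|---|
| $1<p<3$ | $0$ | $K\asymp\lambda$, uniformly in $N$ |
| $3<p<1+\sqrt6$ | $0$ | $K=(p-2)^{N+o(N)}$ |
| attracting 3-cycle | $\log\frac{1+\sqrt5}2$ | $K=e^{PN+o(N)}$ with $P>\log\frac{1+\sqrt5}2$ |

In the second row, the only invariant measure on $\Omega$ is carried by the fixed point $1-1/p$, whose multiplier is $2-p$. Exponential cost thus sets in at the first period doubling, well before chaos.

Theorem 4.7 covers all parameters of positive entropy, hyperbolic or not. It also covers the choice $\rho_0=0$ used in the experiments of [1]. Indeed, start from $\zeta(b)$. Every accepted step has $J(z+d)\le b$ and $L_z(d)\le b$, so $|c(z+d)|$ and $|v|$ are at most $1/\lambda$. Therefore

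$$
p\sum_{i<N}d_i^2=|c(z+d)-v|\le2/\lambda.
$$

For large $\lambda$, condition (4.7) holds after the last coordinate is dropped. Hence, for every $\eta>0$ and all sufficiently large $\lambda$, we have $K\ge C^{-1}e^{(h-\eta)N}$.

## 6. Conclusion

For launch-and-coast problems, we have determined the length of the phase that precedes superlinear convergence of SCvx. It is of order $\lambda\int S^2\,du$. This quantity grows like $|\Lambda|^N$ across a separatrix, and at the rate given by the topological pressure for hyperbolic interval maps. The constants in the local convergence theory do not reveal this cost, because it comes from unstable trajectories lying between the initial guess and the solution.

The matching bounds require a one-dimensional feasible set (or the extension in Remark 3.8), a positive acceptance threshold and a sufficiently large penalty weight. For non-hyperbolic maps, and for $\rho_0=0$, we have proved only the entropy lower bound. The exact rate in those cases, and for problems with several freely varying controls, remains open.
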